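\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bt}{{\mathbf t}}
\newcommand{\pO}{{\partial\mathcal O}}
\newcommand{\pW}{{\partial\Omega}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{\Large Point and boundary control of a Stokes--plate interaction:\\
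sharp regularity and the Riccati equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Stokes flow in a smooth three-dimensional cavity, a flat part of whose wall is a
clamped plate with neither damping nor rotational inertia. Avalos and Bucci proposed two
linear-quadratic control problems for this system, and we treat both. For point forces on the
plate, square integrable controls produce solutions of finite energy. For every bounded
observation, the gain operator is bounded on a dense subspace and the classical differential and
algebraic Riccati equations are well posed. Control of the normal fluid velocity on the rigid
wall, with zero net flux, turns out to be more singular. The state is square integrable in time,
but a continuous control can drive it out of the energy space. For finitely many actuators and the
infinite horizon energy cost, the classical algebraic Riccati equation, read through the Yosida
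approximation of the control operator, holds if and only if a harmonic potential of each actuator
vanishes on the edge of the plate. We give the equation which holds in general, and compute its
control weight explicitly for one actuator and a circular plate. The main tool is a bound for the
boundary pressure which is uniform in the frequency.
\end{abstract}

\section*{Introduction}

This paper concerns the optimal control of the fluid-structure system \eqref{e:model} below, in
which a Stokes flow in a cavity $\cO$ interacts with an Euler--Bernoulli plate occupying a flat
portion $\Omega$ of $\pO$. The system is exponentially stable. This was shown by Chueshov and
Ryzhkova \cite{CR}, and again, in the frequency domain, by Avalos and Bucci \cite{AB}. In
\cite[Section~3]{AB} two linear-quadratic (LQ) problems were put forward. In the first, point
forces act on the plate. Since the plate is the non-parabolic component, it was expected there that
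the gain operator could not be shown to be bounded, even on a dense subspace, unless the observation
is smoothing. In the second, one prescribes the normal velocity of the fluid on a part of the rigid
wall. Since this control acts on the parabolic component, the theory of Acquistapace, Bucci and
Lasiecka \cite{ABL1,ABL2} was proposed as the natural candidate.

We show that the roles are reversed. \emph{Point control} is admissible in the energy space, and
the classical Riccati theory holds for every bounded observation, on finite and infinite horizons
(Theorem~\ref{t:point}). \emph{Boundary control} violates the hypotheses of \cite{ABL1,ABL2},
wherever the control region is placed (Theorem~\ref{t:bdry}). The obstruction is not only one of
method: the classical algebraic Riccati equation is in general false for this problem, because its
control weight is wrong (Theorem~\ref{t:riccati}).

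The reason is incompressibility. A normal velocity $g$ on the wall instantly loads the plate with a
pressure proportional to $g_t$. This load does not in general vanish on the clamped edge $\pW$, so
the edge radiates bending waves. Viscosity damps these waves just enough for the frequency response
to be bounded, but not enough for it to decay. In dual terms, the leading part of the pressure on
the whole of $\pO$ is determined by the shear force along $\pW$ (Proposition~\ref{p:pressure}).

\medskip
Riccati theories for fluid-structure models have so far rested on stronger smoothing. For a
structurally damped beam the semigroup is analytic \cite{Ray2}. For a solid immersed in a fluid,
see \cite{LT}, which uses a singular estimate, and \cite{BL,Bu}, where the hypotheses of
\cite{ABL1,ABL2} are verified. For admissible control operators and non-smoothing observations, the
algebraic equation is studied in \cite{FLT,BLT}. It holds there on the domain of the closed-loop
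generator, or with a specially constructed extension of $B^*$. In Theorem~\ref{t:point}, $B^*$ is
simply evaluation at the actuators.

That the control weight in a Riccati equation may have to be changed was discovered by Staffans
\cite{St} and by M.~and G.~Weiss \cite{WW}, and an example based on a shift semigroup is in
\cite{WZ}; see also the survey \cite{Op}. We use their spectral factorization method, and include
the argument because our boundary control operator is not admissible. The splitting of the velocity
into potential and solenoidal parts follows Raymond \cite{Ray1,Ray2}. A resolvent bound like that of
Lemma~\ref{l:resolvent} was proved for a two-dimensional fluid and a beam by Badra and Takahashi
\cite{BT}; here it serves only as a tool.

\section{The PDE model, statement of the main results}

Let $\cO\subset\R^3$ be a bounded domain with connected $C^\infty$ boundary and outward normal
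$\nu$. Let $\Omega\subset\pO\cap\{x_3=0\}$ be a plane domain with $C^\infty$ boundary, on which
$\nu=(0,0,1)$, and put $S=\pO\setminus\overline\Omega$. The outward normal to $\pW$ in the plane is
$n$. Functions on $\Omega$ or $S$ are extended by zero to $\pO$, and $L^2_0$ denotes the functions
of mean zero. All spaces are complex. The uncontrolled system is
\begin{equation}\label{e:model}
\begin{cases}
u_t-\Delta u+\nabla p=0,\quad \dv u=0&\text{in }\cO,\\
u=0\ \text{ on }S,\qquad u=w_t\,\nu&\text{on }\Omega,\\
w_{tt}+\Delta^2w=p|_\Omega&\text{in }\Omega,\\
w=\partial_nw=0&\text{on }\pW.
\end{cases}
\end{equation}
The energy space is
\[
Y=\big\{(u,w,v)\in L^2(\cO)^3\times(H^2_0\cap L^2_0)(\Omega)\times L^2_0(\Omega):\
\dv u=0,\ u\cdot\nu=v\text{ on }\pO\big\},
\]
with $\|y\|^2=\|u\|^2+\|\Delta w\|^2+\|v\|^2$. The generator is
\begin{gather*}
Ay=(\Delta u-\nabla p,\ v,\ -\Delta^2w+p|_\Omega),\\
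\cD(A)=\{y\in Y:\ u\in H^2,\ w\in H^4,\ v\in H^2_0,\ u=v\nu\text{ on }\pO\},
\end{gather*}
where $p=p[y]\in H^1(\cO)$ is the unique function for which $Ay\in Y$; it is harmonic. We take the
following facts from \cite{AC,AB,AB2}. The operator $A$ generates an exponentially stable semigroup
of contractions, $\re(Ay,y)=-\|\nabla u\|^2$, and
\begin{equation}\label{e:graph}
\|u\|_{H^2}+\|w\|_{H^4}+\|v\|_{H^2}+\|p\|_{H^1}\le C\|Ay\|.
\end{equation}
Moreover $\cD(A^*)=\cD(A)$ and $A^*=\iota A\iota$, where $\iota(u,w,v)=(u,-w,v)$. By
\eqref{e:graph}, the resolvent $\cR(\lambda)=(\lambda-A)^{-1}$ is compact. We set
$Y_s=[Y,\cD(A)]_s$ for $0\le s\le1$.

Both control problems have the form $y'=Ay+Bg$, $y(0)=x\in Y$, with $B\in\cL(U,\cD(A^*)')$. We write
the solution as $y=\cE x+Lg$, and introduce the transfer function $G$:
\[
(\cE x)(t)=1_{t>0}\,e^{At}x,\qquad (Lg)(t)=\int_{-\infty}^te^{A(t-s)}Bg(s)\,ds,\qquad
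G(\lambda)=\cR(\lambda)B\in\cL(U,Y).
\]
Controls given on an interval are extended by zero.

\subsection{Point control}

Add $\sum_{j=1}^Jg_j(t)\delta_{\xi_j}$ to the right side of the plate equation, with distinct
$\xi_j\in\Omega$. Then $U=\mathbb C^J$ and $B^*y=(v(\xi_j))_j$. By the Sobolev embedding, $B^*$ is
bounded on $Y_\theta$ for $\theta>1/2$. Given a Hilbert space $Z$, an operator $R\in\cL(Y,Z)$ and
$T\in[0,\infty]$, define $P_T=P_T^*\in\cL(Y)$ by
\[
(P_Tx,x)=\min_{g\in L^2(0,T;U)}\cJ_T(x,g),\qquad
\cJ_T(x,g)=\int_0^T\big(\|Ry\|^2+|g|^2\big)\,dt .
\]

\begin{theorem}[\textbf{Point control}]\label{t:point}\leavevmode
\begin{enumerate}
\item[(a)] $L$ is bounded from $L^2(0,\infty;U)$ to $C_b([0,\infty);Y)\cap L^2(0,\infty;Y)$. There
are $c,C>0$ such that, for large $|\beta|$ and all $h\in U$,
\[
c\,|\beta|^{-1/4}|h|\le\|G(i\beta)h\|\le C\,|\beta|^{-1/4}|h| .
\]
\item[(b)] $P_T\in\cL(Y_\varepsilon,Y_\theta)$, uniformly in $T$, for $0<\varepsilon\le1/4$ and
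$\theta<1/2+\varepsilon$. Hence the gain $B^*P_T$ is bounded on $Y_\varepsilon$ for every
$\varepsilon>0$. For each $x\in Y$ the optimal pair satisfies $\hat y(t)\in Y_{1/16}$ and
$\hat g(t)=-B^*P_{T-t}\,\hat y(t)$ for all $0<t<T$.
\item[(c)] For $x,z\in\cD(A)$ and $0\le T<\infty$,
\begin{equation}\label{e:DRE}
\frac{d}{dT}(P_Tx,z)=(Ax,P_Tz)+(P_Tx,Az)+(Rx,Rz)-(B^*P_Tx,B^*P_Tz).
\end{equation}
This is the only self-adjoint solution which vanishes at $T=0$ and is continuous with values in
$\cL(Y)\cap\cL(Y_{1/16},Y_\theta)$ for some $\theta>1/2$. In the same class, $P_\infty$ is the
only nonnegative constant solution.
\item[(d)] If $R$ is bounded below, for instance $R=I$, and $0<T\le\infty$, then $B^*P_T$ has no
bounded extension to $Y$.
\end{enumerate}
\end{theorem}

\subsection{Boundary control}

Now replace the condition on $S$ by $u=g\nu$, where $g(t)$ lies in a closed subspace $U$ of
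$L^2_0(S)$. The zero mean preserves the volume constraint in $Y$. The scenario of \cite{AB}
corresponds to $U=L^2_0(\Sigma)$ with $\Sigma\subset S$ open. For $h\in L^2(\pO)$ let $\theta_h$
solve the Robin problem
\begin{equation}\label{e:robin}
\Delta\theta_h=0\ \text{ in }\cO,\qquad \partial_\nu\theta_h+1_\Omega\,\theta_h=h\ \text{ on }\pO .
\end{equation}
Its Neumann data lie in $L^2$, so
$\|\theta_h\|_{H^1(\pO)}+\|\partial_\nu\theta_h\|_{L^2(\pO)}\le C\|h\|$. We may therefore define the
\emph{edge trace}
\[
\Gamma g=\theta_g|_{\pW}\in H^{1/2}(\pW).
\]

The triple $Ng=(\nabla\theta_g,0,-\theta_g|_\Omega)$ is orthogonal to $Y$ in the energy inner
product, and $y=(u,w,w_t)-Ng$ belongs to $Y$. Testing the equations with $z\in\cD(A^*)$ and using
Green's formula gives $y'=Ay+Bg$, with
\[
\langle Bg,z\rangle=(g,p[\iota z])_{S}.
\]
The physical energy is $\|y\|^2+\|Ng\|^2$. Thus the integral of the energy plus $\|g\|^2$ is
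\begin{equation}\label{e:cost}
\cJ(x,g)=\int_0^\infty\big(\|y\|^2+(Wg,g)\big)\,dt,\qquad W=I+N^*N .
\end{equation}
In what follows $W$ may be any bounded, self-adjoint, coercive operator on $U$.

\begin{theorem}[\textbf{Boundary control: regularity}]\label{t:bdry}\leavevmode
\begin{enumerate}
\item[(a)] $G$ is bounded on $\{\re\lambda\ge0\}$. Hence $L$ is bounded from $L^2(0,\infty;U)$ to
$L^2(0,\infty;Y)$.
\item[(b)] Let $g\in U$. If $\Gamma g=0$, then $\|G(i\beta)g\|\to0$ as $|\beta|\to\infty$. If
$\Gamma g\ne0$, then $\liminf_{|\beta|\to\infty}\|G(i\beta)g\|>0$.
\item[(c)] If $\Gamma g\neq0$ and $T>0$, there is a real $\varphi\in C[0,T]$ with
$\varphi(0)=\varphi(T)=0$ such that the control $\varphi(t)g$ drives $x=0$ to a state $y(T)\notin Y$.
\item[(d)] For every nonempty open $\Sigma\subset S$, the set $\{g:\Gamma g\ne0\}$ is open and dense
in $L^2_0(\Sigma)$.
\end{enumerate}
\end{theorem}

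By (a), the cost \eqref{e:cost} has a unique minimizer in $L^2(0,\infty;U)$, and its minimum is
$(Px,x)$ with $P=P^*\in\cL(Y)$. We do not know that $Px$ lies in the domain of $B^*$, so we use the
Yosida approximations $B_\sigma=\sigma\cR(\sigma)B\in\cL(U,Y)$. For $x,z\in\cD(A)$ and $\sigma>0$
put
\[
\mathfrak r(x,z)=(Ax,Pz)+(Px,Az)+(x,z),\qquad W_\sigma=W+\frac2\sigma B_\sigma^*PB_\sigma .
\]
The \emph{classical} algebraic Riccati equation then reads
\begin{equation}\label{e:classical}
\mathfrak r(x,z)=\lim_{\sigma\to\infty}\big(W^{-1}B_\sigma^*Px,B_\sigma^*Pz\big)
\qquad\text{for all }x,z\in\cD(A).
\end{equation}

\begin{theorem}[\textbf{Boundary control: the Riccati equation}]\label{t:riccati}\leavevmode
\begin{enumerate}
\item[(a)] For all $x,z\in\cD(A)$,
\[
\mathfrak r(x,z)=\lim_{\sigma\to\infty}\big(W_\sigma^{-1}B_\sigma^*Px,B_\sigma^*Pz\big).
\]
\item[(b)] As $\sigma\to\infty$, $((W_\sigma-W)g,g)$ tends to $0$ if $\Gamma g=0$, and has a
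positive lower limit otherwise.
\item[(c)] Let $\dim U<\infty$. If $\Gamma$ vanishes on $U$, then \eqref{e:classical} holds.
Otherwise it fails, even if the limit is restricted to any given sequence $\sigma_j\to\infty$.
\item[(d)] Let $\Omega$ be the unit disc, and let $U$ be spanned by a real $g$ of norm one, so that
$W$ is a number. Then $B^*_\infty Px=\lim_{\sigma\to\infty}B_\sigma^*Px$ exists for $x\in\cD(A)$,
and $\mathfrak r(x,z)=W_\infty^{-1}(B_\infty^*Px,B_\infty^*Pz)$, where
\begin{gather}
W_\infty=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\big(W+\Upsilon(\vartheta)\big)\,d\vartheta\Big),
\notag\\
\Upsilon(\vartheta)=\frac{\sinh\alpha}{\alpha}\bigg(
\frac{\|a_+\|^2_{L^2(\pW)}}{\cosh\alpha-\cos\vartheta}
+\frac{\|a_-\|^2_{L^2(\pW)}}{\cosh\alpha+\cos\vartheta}\bigg),\qquad
\alpha=\frac{1+\re\sqrt{1+i}}2 .\label{e:upsilon}
\end{gather}
Here $a_+$ and $a_-$ are the even and odd parts of $\Gamma g$ under the antipodal map of the circle.
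\end{enumerate}
\end{theorem}

\begin{remarks}
\textbf{(i) (The role of the fluid)} The continuity in Theorem~\ref{t:point}(a) can fail for the
plate alone. The normalized radial eigenfunctions of a clamped disc are unbounded at the centre, so
a point force there is not admissible.

\smallskip\noindent
\textbf{(ii) (Existing theories)} The hypotheses of \cite{ABL1,ABL2} imply that
$x\mapsto B^*e^{A^*t}x$ is bounded from $Y$ to $L^1(0,T;U)$. So does any singular estimate
$\|e^{At}B\|\le Ct^{-\gamma}$ with $\gamma<1$. By Theorem~\ref{t:bdry}(c) and (d), neither holds for
$U=L^2_0(\Sigma)$, however far $\Sigma$ is from the plate.

\smallskip\noindent
\textbf{(iii) (A closed form)} If $\Gamma g$ is even or odd in Theorem~\ref{t:riccati}(d), then
\[
W_\infty=We^{-\alpha}\big(c+\sqrt{c^2-1}\big),\qquad
c=\cosh\alpha+\frac{\sinh\alpha}{\alpha W}\|\Gamma g\|^2_{L^2(\pW)},
\]
because the geometric mean of $c\pm\cos\vartheta$ is $(c+\sqrt{c^2-1})/2$.

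\smallskip\noindent
\textbf{(iv) (Scope)} We do not treat plates with rotational inertia, which are also allowed in
\cite{AB}, nor the differential Riccati equation for boundary control. We do not know whether
$W_\sigma$ converges for every $\Omega$.
\end{remarks}

\section{Frequency domain estimates}

In this section $y=(u,w,v)\in\cD(A)$, $p=p[y]$ and $(\lambda-A)y=f=(f_1,f_2,f_3)$. That is,
\begin{equation}\label{e:res}
\lambda u-\Delta u+\nabla p=f_1,\qquad \lambda w-v=f_2,\qquad \lambda v+\Delta^2w-p|_\Omega=f_3 .
\end{equation}
We assume $|\arg\lambda|\le3\pi/4$ and $k^2\le|\lambda|\le2k^2$ with $k\ge1$. Since $A$ commutes
with complex conjugation, it suffices to consider $\im\lambda\ge0$. We write $\lesssim$ for an
inequality up to a constant independent of $\lambda$ and $f$. A set used as a subscript denotes the
$L^2$ norm or inner product on that set.

Put $X=\|y\|+k^{-2}\|f\|$. By \eqref{e:graph} and interpolation,
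\begin{equation}\label{e:scale}
\|v\|_{H^s(\pO)}+\|w\|_{H^{2+s}(\Omega)}\lesssim k^sX,\qquad 0\le s\le2 .
\end{equation}
The link with the control problems is the identity
\begin{equation}\label{e:dual}
\|G(\bar\lambda)g\|=\sup_{\|f\|=1}|(B^*\iota y,g)|,\qquad y=\cR(\lambda)f .
\end{equation}
Here $(B^*\iota y,g)$ equals $\sum_jv(\xi_j)\bar g_j$ for point control, and $(p,g)_S$ for boundary
control. For $\sigma>0$, the resolvent identity and the contraction property give
\begin{equation}\label{e:shift}
\tfrac12\|G(\sigma+i\beta)g\|\le\|G(i\beta)g\|
\le\big(1+\sigma\|\cR(i\beta)\|\big)\|G(\sigma+i\beta)g\| .
\end{equation}

\subsection{Preliminary step: splitting of the pressure}

For $h\in L^2_0(\pO)$ let $\cN h$ be the harmonic function with $\partial_\nu\cN h=h$ and mean zero
on $\pO$. The map $h\mapsto\cN h|_{\pO}$ is self-adjoint, nonnegative, and gains one Sobolev
derivative. Write
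\begin{equation}\label{e:split}
u=\nabla\cN v+\tilde u,\qquad f_1=\nabla\cN f_3+f_0,\qquad
p=-\cN(\lambda v-f_3)+q+\text{const},
\end{equation}
where $q$ is harmonic with mean zero on $\pO$. Then $\tilde u$ and $f_0$ are solenoidal with zero
normal trace, and
\begin{equation}\label{e:tilde}
\lambda\tilde u-\Delta\tilde u+\nabla q=f_0\ \text{ in }\cO,\qquad
\tilde u=-\nabla_\tau\cN v\ \text{ on }\pO ,
\end{equation}
where $\nabla_\tau$ is the tangential gradient.

\begin{lemma}\label{l:stokes}
We have $k^2\|\tilde u\|\lesssim\|f\|+k^{3/2}X$ and $\|q\|_{\pO}\lesssim k^{-1/2}\|f\|+kX$.
\end{lemma}

\begin{proof}
Let $\bt=\nabla_\tau\cN v$. The trace theorem with a parameter provides $\Psi\in H^3(\cO)^3$ with
$\Psi=0$ and $\partial_\nu\Psi=\bt\times\nu$ on $\pO$, and
\[
k^2\|\Psi\|_{H^1}+\|\Psi\|_{H^3}\lesssim k^{3/2}\|\bt\|_{\pO}+\|\bt\|_{H^{3/2}(\pO)}
\lesssim k^{3/2}X .
\]
(In a chart, multiply the tangential Fourier transform of the datum by
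$x_3\exp(-(k^2+|\xi|^2)^{1/2}|x_3|)$.) Since $\curl\Psi=\bt$ on $\pO$, the field
$\tilde u+\curl\Psi$ lies in the domain of the Dirichlet Stokes operator. This operator is positive,
self-adjoint and $H^2$-regular \cite{Te}, so
\[
k^2\|\tilde u\|+k\|\tilde u\|_{H^1}+\|\tilde u\|_{H^2}\lesssim\|f\|+k^{3/2}X .
\]
The trace inequality yields $\|\nabla\tilde u\|_{\pO}\lesssim k^{-1/2}\|f\|+kX$. Finally, for smooth
$h\in L^2_0(\pO)$,
\begin{equation}\label{e:q}
(q,h)_{\pO}=(\nabla q,\nabla\cN h)=(\Delta\tilde u,\nabla\cN h)
=-(\nu\times\curl\tilde u,\nabla_\tau\cN h)_{\pO},
\end{equation}
and $\|\nabla_\tau\cN h\|_{\pO}\lesssim\|h\|$.
\end{proof}

\begin{lemma}\label{l:resolvent}
If $\re\lambda\ge0$, then $\|\cR(\lambda)\|\lesssim(k+\re\lambda)^{-1}$. If $\arg\lambda=3\pi/4$ and
$k$ is large, then $\lambda$ is in the resolvent set and $\|\cR(\lambda)\|\lesssim|\lambda|^{-1}$.
\end{lemma}

\begin{proof}
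Let $\Pi$ be the orthogonal projection onto $L^2_0(\Omega)$, and $\Lambda v=\Pi(\cN v|_\Omega)$.
Give $L^2_0(\Omega)$ the equivalent inner product $((I+\Lambda)\cdot,\cdot)$. Then
$(I+\Lambda)^{-1}\Pi\Delta^2$ is positive and self-adjoint, and its square root $\cT$ has domain
$H^2_0\cap L^2_0$. By \eqref{e:res} and \eqref{e:split}, the functions $\eta_\pm=v\pm i\cT w$ satisfy
\begin{equation}\label{e:diag}
(\lambda\mp i\cT)\eta_\pm=f_3\pm i\cT f_2+(I+\Lambda)^{-1}\Pi q .
\end{equation}
By Lemma~\ref{l:stokes}, the right side has norm $\lesssim\|f\|+kX$, and
$\|u\|\lesssim\|v\|+k^{-2}\|f\|+k^{-1/2}X$.

On the ray $\arg\lambda=3\pi/4$ it follows that $X\lesssim k^{-2}\|f\|+k^{-1/2}X$. As the resolvent
is compact, this proves the second assertion.

Next let $\lambda=ik^2$. Then \eqref{e:diag} bounds $\eta_-$ and $1_{\cT\le k^2/2}\,\eta_+$ by
$C(k^{-2}\|f\|+k^{-1}X)$. Also $\cD(\cT^{1/4})=H^{1/2}_{00}(\Omega)\cap L^2_0$ by
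\cite[Chapter~1]{LM}. Hence the dissipation identity gives
\[
\|1_{\cT>k^2/2}\,v\|\lesssim k^{-1/2}\|v\|_{H^{1/2}(\pO)}\lesssim k^{-1/2}\|\nabla u\|
\le k^{-1/2}(\|f\|X)^{1/2}.
\]
Since $2v=\eta_++\eta_-$ and $i\cT w=v-\eta_-$, we obtain
\[
X\lesssim k^{-2}\|f\|+k^{-1/2}X+k^{-1/2}(\|f\|X)^{1/2},
\]
so $X\lesssim k^{-1}\|f\|$ for large $k$. A Neumann series extends this to $0\le\re\lambda\le ck$.
For $\re\lambda\ge ck$ use the contraction property, and for bounded $k$ use exponential stability.
\end{proof}

In particular $e^{At}Y\subset\cD(A)$ for $t>0$, since $\|\cR(i\beta)\|\log|\beta|\to0$; see
\cite[Section~2.4]{Pa}.

\subsection{Hidden regularity of the pressure}

Test \eqref{e:robin} with $p$. By \eqref{e:split} and the plate equation, the terms containing
$\lambda v-f_3$ cancel, and we find
$(p,h)_{\pO}=(\Delta^2w,\theta_h)_\Omega+(q,\partial_\nu\theta_h)_{\pO}$. Thus, for all
$h\in L^2(\pO)$,
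\begin{equation}\label{e:rep}
(p,h)_{\pO}=(\partial_n\Delta w,\theta_h)_{\pW}-(\nabla\Delta w,\nabla_\tau\theta_h)_\Omega
+(q,\partial_\nu\theta_h)_{\pO}.
\end{equation}
To handle the shear force $\partial_n\Delta w$ we factor the plate operator. By \eqref{e:res}, the
functions $\psi_\pm=\Delta w\pm iv\in H^2(\Omega)$ satisfy
\begin{equation}\label{e:psi}
(\Delta\mp i\lambda)\psi_\pm=F_\pm:=f_3\mp i\Delta f_2+p|_\Omega .
\end{equation}
Since $v\in H^2_0$, both have the Cauchy data $(\Delta w,\partial_n\Delta w)$ on $\pW$. Near $\pW$
we use the distance $d$ to $\pW$ and the arclength $s$ as coordinates. We let $\chi(d)$ be a cutoff
with small support, equal to $1$ near $d=0$.

\begin{proposition}\label{p:pressure}
For all $\re\lambda\ge0$,
\begin{equation}\label{e:hidden}
\|p\|_{L^2(\pO)}\le C\|f\| .
\end{equation}
More precisely, let $M\ge0$, $\delta=(1+M)^{-1/2}$, $\lambda=Mk+ik^2$ and $\|f\|=1$. For
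$k\ge k_0(M)$, and with constants independent of $M$,
\begin{gather}
\|p\|_{\pO}+k\|\Delta w\|_{\pW}\lesssim\delta,\qquad
kX+\|q\|_{\pO}+\|\partial_n\Delta w-k\Delta w\|_{H^{-1/2}(\pW)}\lesssim\delta^2,\label{e:fine}\\
\big|(p,h)_{\pO}-k(\Delta w,\theta_h)_{\pW}\big|\lesssim\delta^2\|h\|.\label{e:lead}
\end{gather}
\end{proposition}

\begin{proof}
The two lemmas give $kX+\|q\|_{\pO}\lesssim\delta^2$ for $k\ge k_0(M)$. In particular
$MkX\lesssim1$. Put $D=1+\|p\|_{\pO}$. By \eqref{e:psi} and \eqref{e:scale},
\[
\|(\Delta\pm k^2)\psi_\pm\|\lesssim D,\qquad
k\|\psi_\pm\|+\|\nabla\psi_\pm\|\lesssim\delta^2 .
\]

\smallskip\noindent\emph{Step 1. (The bending moment)}
Let $\mathbf m$ be a smooth real vector field on $\overline\Omega$, equal to $n$ on $\pW$. Rellich's
identity gives
\[
2\re\big((\Delta\pm k^2)\psi_\pm,\mathbf m\cdot\nabla\psi_\pm\big)
=\int_{\pW}\big(|\partial_n\psi_\pm|^2-|\partial_s\psi_\pm|^2\pm k^2|\psi_\pm|^2\big)+O(\delta^4).
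\]
When we subtract the two identities, the derivatives on $\pW$ cancel. Hence
$k^2\|\Delta w\|^2_{\pW}\lesssim\delta^2D$.

\smallskip\noindent\emph{Step 2. (The shear force)}
For smooth $a$ on $\pW$ put $\Theta=a(s)\chi(d)e^{-kd}$. Then $\|\Theta\|\lesssim k^{-1/2}\|a\|$ and
$\|(\Delta-k^2)\Theta\|\lesssim k^{-1/2}(k\|a\|+\|a\|_{H^2})$. Green's formula for $\psi_-$ and
$\Theta$ yields
\begin{equation}\label{e:shear}
\Big|\int_{\pW}a\,(\partial_n\Delta w-k\Delta w)\Big|
\lesssim k^{-1/2}\big(D\|a\|+X\|a\|_{H^2}\big).
\end{equation}
Now let $\|a\|_{H^{1/2}}=1$. Cut the Fourier series of $a$ at frequency $k$, on each component of
$\pW$. This gives $a=a_1+a_2$ with $\|a_1\|_{H^2}\lesssim k^{3/2}$ and $\|a_2\|\lesssim k^{-1/2}$.
Apply \eqref{e:shear} to $a_1$. For $a_2$ use
$\|\partial_n\Delta w-k\Delta w\|_{\pW}\lesssim k^{3/2}X$, which follows from \eqref{e:scale} and
the trace inequality. The result is
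\[
\|\partial_n\Delta w-k\Delta w\|_{H^{-1/2}(\pW)}\lesssim\delta^2+k^{-1/2}D .
\]

\smallskip\noindent\emph{Step 3. (The pressure)}
Insert the last bound into \eqref{e:rep}. We get \eqref{e:lead} with $\delta^2+k^{-1/2}D$ in place
of $\delta^2$. By Step 1,
\[
\|p\|_{\pO}\lesssim\delta D^{1/2}+k^{-1/2}D .
\]
For large $k$ this forces $D\lesssim1$, and \eqref{e:fine} and \eqref{e:lead} follow.

The case $M=0$, with \eqref{e:graph} for bounded $\lambda$, gives \eqref{e:hidden} on the imaginary
axis. For fixed $f$, the map $\lambda\mapsto p|_{\pO}$ is holomorphic near the closed right
half-plane, and grows at most linearly there by \eqref{e:graph}. The Phragm\'en--Lindel\"of
principle completes the proof.
\end{proof}

\section{Point control: proof of Theorem~\ref{t:point}}

\subsection{Regularity of the input-to-state map}

\emph{Step 1. (Upper bounds)}
Let $\lambda=\sigma+i\beta$ with $\sigma>0$ and $|\lambda|\ge1$. Let $E_\pm$ be the tempered
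fundamental solution of $\Delta\mp i\lambda$ in $\R^2$. By Plancherel's theorem,
\begin{equation}\label{e:E}
\|E_\pm\|^2_{\R^2}=\frac1{4\pi}\int_0^\infty\frac{dr}{(r\mp\beta)^2+\sigma^2}\le\frac1{4\sigma}.
\end{equation}
Take real $\chi_j\in C_c^\infty(\Omega)$ with disjoint supports and $\chi_j=1$ near $\xi_j$. By
\eqref{e:psi},
\begin{equation}\label{e:pointrep}
\psi_\pm(\xi_j)=\int E_\pm(\cdot-\xi_j)\big(\chi_jF_\pm+[\Delta,\chi_j]\psi_\pm\big).
\end{equation}
We have $\|F_\pm\|\lesssim\|f\|$ by \eqref{e:hidden}, and the commutator has norm
$\lesssim kX\lesssim\|f\|$. As $2iv=\psi_+-\psi_-$, identity \eqref{e:dual} gives
\begin{equation}\label{e:weiss}
\|G(\lambda)\|\lesssim(\re\lambda)^{-1/2},\qquad\re\lambda>0;
\end{equation}
for $|\lambda|\le1$ this is clear. Now use \eqref{e:shift} with $\sigma=|\beta|^{1/2}$, and
Lemma~\ref{l:resolvent}. We obtain, first on the imaginary axis and then by \eqref{e:shift} and
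\eqref{e:weiss} in the whole half-plane,
\begin{equation}\label{e:quarter}
\|G(\lambda)\|\lesssim(1+|\lambda|)^{-1/4},\qquad\re\lambda\ge0 .
\end{equation}
Since $L$ is the Fourier multiplier $G(i\beta)$, both $L$ and $L^*$ map $H^s(\R)$ to
$H^{s+1/4}(\R)$ for every $s$.

Jacob and Partington \cite{JP} proved the following. Let $A_0$ generate a contraction semigroup on a
separable Hilbert space, and let $\ell$ be a bounded functional on $\cD(A_0)$ with
$\|\ell(\lambda-A_0)^{-1}\|\le C(\re\lambda)^{-1/2}$ for $\re\lambda>0$. Then
$\int_0^\infty|\ell e^{A_0t}x|^2dt\le C'\|x\|^2$. By \eqref{e:weiss} this applies to $A^*$ and each
component of $B^*$. By duality, $L$ is bounded from $L^2(\R;U)$ to $C_b(\R;Y)$.

\medskip\noindent\emph{Step 2. (The lower bound)}
Let $\lambda=Mk+ik^2$ and $\sigma=Mk$. As $k\to\infty$, \eqref{e:E} shows that
$4\sigma\|E_+\|^2\to1$ and $\|E_-\|\lesssim k^{-1}$. Differentiating the Fourier transform gives
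$\||x|E_+\|^2\lesssim k^2\sigma^{-3}=M^{-2}\sigma^{-1}$.

Given $h\in U$, choose $j$ with $|h_j|$ maximal and put $\Theta=\chi_jE_+(\cdot-\xi_j)$. Then
$\|\Theta\|\ge\sigma^{-1/2}/4$ for large $M$ and $k$. Also $\int\Theta=O(k^{-2})$, because
$\int E_+(\cdot-\xi_j)(\Delta-i\lambda)\chi_j=1$. Choose
\begin{equation}\label{e:datum}
f=c_0\,(\nabla\cN\Pi\overline\Theta,\ 0,\ \Pi\overline\Theta),\qquad c_0>0,\quad\|f\|=1,
\end{equation}
so that $c_0$ is comparable to $\|\Pi\Theta\|^{-1}$. By \eqref{e:pointrep} and \eqref{e:fine},
\[
|v(\xi_j)|\ge(c-C\delta)\sigma^{-1/2},\qquad |v(\xi_l)|\le C\delta\sigma^{-1/2}\quad(l\ne j).
\]
Fix $M$ large. Then \eqref{e:dual} and \eqref{e:shift} complete the proof of (a).

\subsection{The feedback synthesis and the Riccati equations}

\begin{lemma}\label{l:time}
The following maps are bounded:
\begin{enumerate}
\item[(i)] $\cE:Y_\varepsilon\to H^s(\R;Y)$, for $0\le\varepsilon\le1/4$ and $s<1/4+\varepsilon$;
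\item[(ii)] $\cE^*:H^s(\R;Y)\to Y_\theta$, for $0\le s\le1/2$ and $0\le\theta<s+1/4$;
\item[(iii)] $L:H^s(\R;U)\to C_b(\R;Y_{s/4})$, for $0\le s\le1$.
\end{enumerate}
Moreover $G(\lambda)U\subset Y_{1/4}$ and
$\|G(\lambda)\|_{\cL(U,Y_{1/16})}\lesssim(1+|\lambda|)^{-1/16}$ for $\re\lambda\ge0$.
\end{lemma}

\begin{proof}
Let $I_k(x)$ be the $L^2$ norm of $\cR(i\beta)x$ over $k^2\le|\beta|\le2k^2$. On this set
$\|\cR(i\beta)x\|\lesssim\|\cR(k+i\beta)x\|$ by Lemma~\ref{l:resolvent}. Hence
$I_k(x)\lesssim k^{-1/2}\|x\|$ by Plancherel's theorem. The identity
$i\beta\cR(i\beta)=I+\cR(i\beta)A$ then gives
\[
I_k(x)\lesssim k^{-1}\|x\|+k^{-5/2}\|Ax\|,\qquad I_k(x)\lesssim k^{3/2}\|A^{-1}x\| .
\]
A unit vector of $Y_\varepsilon$ is a sum $x_1+x_2$ with $\|x_1\|\lesssim k^{-2\varepsilon}$ and
$\|Ax_2\|\lesssim k^{2-2\varepsilon}$. So $I_k(x)\lesssim k^{-1/2-2\varepsilon}\|x\|_{Y_\varepsilon}$.
By interpolation, also $I_k(x)\lesssim k^{-1/2+2\theta}\|x\|_{Y_\theta'}$. Summing over dyadic $k^2$
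proves (i) and the dual form of (ii).

Since $B\in\cL(U,Y_{3/4}')$, we have $G(0)\in\cL(U,Y_{1/4})$. The formula $Lg=A^{-1}Lg'+G(0)g$ gives
(iii) for $s=1$, and we interpolate with $s=0$. Finally, $G(\lambda)=(I-\lambda\cR(\lambda))G(0)$ has
norm $\lesssim(1+|\lambda|)^{1/2}$ in $\cL(U,Y_{1/4})$. Interpolate this with \eqref{e:quarter}.
\end{proof}

For $F\in H^s(\R;Y)$ with $s>1/4$, the function $L^*F$ is continuous, and
\begin{equation}\label{e:trace0}
B^*\cE^*F=(L^*F)(0)=\frac1{2\pi}\int_\R G(i\beta)^*\widehat F(\beta)\,d\beta .
\end{equation}
Indeed, this holds for Schwartz functions, and each member is continuous on $H^s$.

\medskip\noindent\emph{Step 1. (The gain)}
The optimal pair satisfies $\|\hat g\|_{L^2}\lesssim\|x\|$ and
\[
\hat g=-1_{(0,T)}L^*F,\qquad P_Tx=\cE^*F,\qquad F=1_{(0,T)}R^*R(\cE x+L\hat g).
\]
Multiplication by $1_{(0,T)}$ is bounded on $H^s(\R)$ for $0\le s<1/2$, uniformly in $T$. Thus
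$\hat g\in H^{1/4}$ and $L\hat g\in H^{1/2}$, with norms $\lesssim\|x\|$. If $x\in Y_\varepsilon$,
Lemma~\ref{l:time} gives $F\in H^s$ for $s<1/4+\varepsilon$, and then $P_Tx\in Y_\theta$ for
$\theta<1/2+\varepsilon$. By \eqref{e:trace0}, $\hat g$ is continuous on $[0,T)$ and
$\hat g(0)=-B^*P_Tx$.

For any $x\in Y$ and $t>0$ we have $e^{At}x\in\cD(A)$, so $\hat y(t)\in Y_{1/16}$ by
Lemma~\ref{l:time}(iii). The restriction of $\hat g$ to $(t,T)$ is optimal for the datum
$\hat y(t)$. This proves (b).

\medskip\noindent\emph{Step 2. (The equations)}
Fix $x\in\cD(A)$ and $T\le\infty$. By dynamic programming, $(P_{T+\tau}x,x)$ is the minimum over
$g\in L^2(0,\tau;U)$ of
\begin{equation}\label{e:dp}
\cJ_\tau(x,g)+\big(P_T(e^{A\tau}x+r),e^{A\tau}x+r\big),\qquad r=(Lg)(\tau).
\end{equation}
Let $\tau\to0$, and let $\|g\|$ denote the $L^2$ norm. By (a),
$\int_0^\tau\|Ry\|^2=\tau\|Rx\|^2+o(1)(\tau+\|g\|^2)$. By (b), and the strong continuity of both
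semigroups on the spaces $Y_s$,
\[
(P_Te^{A\tau}x,r)=\int_0^\tau(B^*e^{A^*(\tau-t)}P_Te^{A\tau}x,g)\,dt
=\int_0^\tau(B^*P_Tx,g)\,dt+o(1)\tau^{1/2}\|g\| .
\]
The decay \eqref{e:quarter} makes the quadratic term negligible:
\[
(P_Tr,r)\lesssim\|Lg\|^2_{L^2(\R;Y)}\lesssim\|g\|^2_{H^{-1/4}}\lesssim\|g\|^2_{L^{4/3}}
\le\tau^{1/2}\|g\|^2 .
\]
Hence \eqref{e:dp} equals
\[
(P_Tx,x)+\tau\big(\|Rx\|^2+2\re(Ax,P_Tx)\big)+\int_0^\tau\big(|g|^2+2\re(B^*P_Tx,g)\big)dt
+o(1)(\tau+\|g\|^2),
\]
uniformly in $g$. Minimizing and polarizing gives \eqref{e:DRE} with a right derivative, and the
algebraic equation when $T=\infty$.

Extending the optimal control by zero shows that $0\le P_{T+\tau}-P_T\le C\tau$. By (b) and
interpolation, $T\mapsto P_T$ is continuous in $\cL(Y_{1/16},Y_\theta)$ for $\theta<9/16$. So the
right side of \eqref{e:DRE} is continuous, and the derivative is two-sided.

\medskip\noindent\emph{Step 3. (Uniqueness)}
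Let $Q$ be a solution of \eqref{e:DRE} in the stated class, with any initial value. Take
$x\in\cD(A)$, $T<\infty$ and $g\in C_c^\infty(0,T;U)$. Then
$y\in C^1([0,T];Y)\cap C([0,T];Y_{1/4})$. The function $y_\sigma=\sigma\cR(\sigma)y$ solves
$y_\sigma'=Ay_\sigma+\sigma G(\sigma)g$. Differentiate $(Q_{T-t}y_\sigma,y_\sigma)$, integrate, and
let $\sigma\to\infty$. Since $\sigma\cR(\sigma)$ and its adjoint tend strongly to $I$ on each $Y_s$,
we get
\begin{equation}\label{e:verif}
\cJ_T(x,g)+(Q_0y(T),y(T))=(Q_Tx,x)+\int_0^T|g+B^*Q_{T-t}\,y|^2dt .
\end{equation}
By the last assertion of Lemma~\ref{l:time}, the operator $g\mapsto B^*Q_{T-\cdot}Lg$ has norm
$O(\sigma^{-1/16})$ on $L^2((0,T),e^{-2\sigma t}dt;U)$. So \eqref{e:verif} holds for all $g\in L^2$,
and exactly one $g$ makes the last integral vanish. If $Q_0=0$, this gives $Q_T=P_T$.

Suppose instead that $Q\ge0$ is constant. The same control, defined for all times, gives
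$P_\infty\le Q$. The optimal control for $T=\infty$ has $\hat y(t)\to0$, by (a) and exponential
stability, and it gives $Q\le P_\infty$. This proves (c).

\medskip\noindent\emph{Step 4. (The gain is unbounded)}
In Step 1 we have
\[
F-R^*R\cE x=R^*R\big(1_{(0,T)}L\hat g-1_{(T,\infty)}\cE x\big).
\]
Its $H^{3/8}$ norm is at most $C_T\|x\|$, since $e^{AT}Y\subset\cD(A)$. It therefore suffices to
show that $K_0=B^*\cE^*R^*R\cE$ is unbounded in the norm of $Y$.

Fix $h\ne0$ and put $x_\sigma=\sigma^{1/2}G(\sigma)h\in Y_{1/4}$. By \eqref{e:weiss} these vectors
are bounded in $Y$. They tend weakly to $0$ as $\sigma\to\infty$, because $A^{-1}x_\sigma\to0$. By
\eqref{e:trace0} and the resolvent identity,
\[
(K_0x_\sigma,h)=\frac{\sigma^{1/2}}{2\pi}\int_\R
\frac{\|RG(i\beta)h\|^2-(RG(\sigma)h,RG(i\beta)h)}{\sigma-i\beta}\,d\beta .
\]
By (a), the first term contributes a real part at least $c>0$. The second contributes
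$O(\sigma^{-1/4})$. So $(K_0x_\sigma,h)\not\to0$, which proves (d). \qed

\section{Boundary control: proofs of Theorems~\ref{t:bdry} and \ref{t:riccati}}

\subsection{Proof of Theorem~\ref{t:bdry}}

Part (a) follows from \eqref{e:hidden} and \eqref{e:dual}.

\medskip\noindent\emph{Step 1. (Only the edge matters)}
Let $\lambda=ik^2$ and $k\to\infty$. We claim that, for fixed $g$ and uniformly in $\|f\|=1$,
\begin{equation}\label{e:edgeonly}
(p,g)_S=(\partial_n\Delta w,\Gamma g)_{\pW}+o(1).
\end{equation}
Consider any sequence of such $k$ and $f$. In \eqref{e:rep}, $\nabla\Delta w$ is bounded in $L^2$
and $\Delta w\to0$, so $\nabla\Delta w\rightharpoonup0$. It remains to show that the bounded
sequence $q|_{\pO}$ tends weakly to zero. On $\pO$ we have $\tilde u\cdot\nu=0$. Hence
$-\nu\times\curl\tilde u$ is the tangential part of $\partial_\nu\tilde u$ up to $O(|\tilde u|)$,
and $\|\tilde u\|_{\pO}\lesssim\|v\|\to0$. By \eqref{e:q}, it is enough to prove that
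$\int_{\pO}\partial_\nu\tilde u\cdot\bt\to0$ for every smooth tangential field $\bt$.

Let $d_\cO$ be the distance to $\pO$. Extend $\bt$ constantly along the normals, and put
$\phi=\bt\,\chi(d_\cO)e^{-\sqrt\lambda\,d_\cO}$. As $\bt\cdot\nabla d_\cO=0$,
\[
\|\phi\|+\|\dv\phi\|\lesssim k^{-1/2},\qquad\|(\lambda-\Delta)\phi\|\lesssim k^{1/2}.
\]
Also $\|\tilde u\|\lesssim k^{-3/2}$ and $\|q\|_\cO\lesssim\|q\|_{\pO}\lesssim1$. Testing
\eqref{e:tilde} with $\phi$ therefore gives
\[
\int_{\pO}\partial_\nu\tilde u\cdot\bt=\sqrt\lambda\int_{\pO}\tilde u\cdot\bt+O(k^{-1/2})
=\sqrt\lambda\int_\Omega v\,\cN(\dv_\tau\bt)+O(k^{-1/2}).
\]
By \eqref{e:fine}, $\lambda v=f_3+p-\Delta^2w$ is bounded in $H^1(\Omega)'$. So the right side
tends to zero. This proves \eqref{e:edgeonly}, and with it the first half of (b).

\medskip\noindent\emph{Step 2. (The edge radiates)}
Let $\Gamma g\ne0$ and $\lambda=Mk+ik^2$, with $M\ge1$. For a smooth $a\neq0$ on $\pW$ put
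\[
\Theta=a(s)\chi(d)e^{-\mu d},\qquad \mu=M/2+ik .
\]
Note that $\mu^2-i\lambda=M^2/4$. For large $k$, the norm $\|\Theta\|$ is comparable to
$\delta\|a\|$, while $\|(\Delta-i\lambda)\Theta\|\le C_ak\delta$ and $\int_\Omega\Theta=O(k^{-1})$.
Define $f$ by \eqref{e:datum} with this $\Theta$. Green's formula, \eqref{e:psi} and \eqref{e:fine}
give
\[
\Big|\int_{\pW}a\,(\partial_n\Delta w-\mu\Delta w)\Big|
=\Big|\int_\Omega F_+\Theta-\psi_+(\Delta-i\lambda)\Theta\Big|\ge c\,\delta\|a\|-C_a\delta^2 .
\]
By \eqref{e:fine} we may replace $\partial_n\Delta w$ by $k\Delta w$ here, and $|k-\mu|\le2k$.
Combining this with \eqref{e:lead} and \eqref{e:fine}, we find
\[
|(p,g)_S|\ge\delta\big(c\|a\|-C\|a-\overline{\Gamma g}\|\big)-C_{a,g}\,\delta^2,
\]
where $c,C>0$ do not depend on $a$ or $M$. Choose $a$ close to $\overline{\Gamma g}$ in $L^2(\pW)$,
and then fix $M$ large. Apply the same argument to $\bar g$. By \eqref{e:dual} there is $c_g>0$
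with
\begin{equation}\label{e:lower}
\|G(Mk\pm ik^2)g\|\ge c_g\qquad\text{for all large }k .
\end{equation}
With \eqref{e:shift}, this completes (b).

\medskip\noindent\emph{Step 3. (Loss of finite energy)}
Put $V\varphi=\int_0^Te^{At}Bg\,\varphi(t)\,dt$. If (c) fails, the closed graph theorem gives
$\|V\varphi\|\le C\|\varphi\|_\infty$ for continuous $\varphi$ vanishing at $0$ and $T$. By weak
compactness, the bound extends to piecewise continuous $\varphi$. For $0<t'<t''\le T$,
\[
V\big(1_{(t',t'')}e^{-\lambda t}\big)=\big(e^{(A-\lambda)t'}-e^{(A-\lambda)t''}\big)G(\lambda)g .
\]
Given $t''$, take $\lambda$ as in \eqref{e:lower} with $e^{-t''\re\lambda}\le1/4$. For small $t'$,
the right side has norm at least $c_g/2$. Repeating this yields functions $\varphi_j$, supported in
disjoint intervals, with $|\varphi_j|\le1$ and $\|V\varphi_j\|\ge c_g/2$. Averaging
$\|\sum_{j\le m}\pm V\varphi_j\|^2$ over all signs gives $mc_g^2/4\le C^2$ for every $m$, which is
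absurd.

\medskip\noindent\emph{Step 4. (Genericity)}
It suffices to show that $\Gamma$ does not vanish on $L^2_0(\Sigma)$. The self-adjoint map
$h\mapsto\theta_h|_{\pO}$ extends by duality from $H^{-1}(\pO)$ to $L^2(\pO)$. Let
$\ell\in H^{-1}(\pO)$ be arclength measure on $\pW$, so that
$\int_{\pW}\Gamma g=\int_\Sigma g\,\theta_\ell$. If this vanishes for all $g\in L^2_0(\Sigma)$, then
$\theta_\ell$ is constant on $\Sigma$, where also $\partial_\nu\theta_\ell=0$. By uniqueness in the
Cauchy problem, $\theta_\ell$ is constant in $\cO$. Then \eqref{e:robin} makes $\ell$ a multiple of
$1_\Omega$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{t:riccati}(a)--(c)}

We first record two facts. By \eqref{e:graph}, $G(0)$ is compact. By Lemma~\ref{l:resolvent},
$\lambda\cR(\lambda)\to I$ strongly along the rays $\arg\lambda=0$ and $\arg\lambda=3\pi/4$. Hence
\begin{equation}\label{e:rays}
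\|G(\lambda)\|=\|(I-\lambda\cR(\lambda))G(0)\|\to0\qquad\text{along both rays.}
\end{equation}
Secondly, $B$ is injective. Indeed, for $y=(u,0,0)\in\cD(A)$ the orthogonality of $Ay$ and $Ng$
gives
\[
(p[y],g)_S=(\Delta u,\nabla\theta_g)=-(\nu\times\curl u,\nabla_\tau\theta_g)_{\pO}.
\]
With $u=\curl(d_\cO^2\chi(d_\cO)\bt)$, the trace $\nu\times\curl u$ is an arbitrary smooth
tangential field. So $Bg=0$ makes $\theta_g$ constant on the connected set $\pO$, and then $g=0$.

\medskip\noindent\emph{Step 1. (Spectral factorization)}
The function $W+G(i\beta)^*G(i\beta)$ is bounded and coercive. Hence \cite{RR,St} there is an
$\cL(U)$-valued function $\Xi$ such that $\Xi$ and $\Xi^{-1}$ are bounded and holomorphic in
$\re\lambda>0$, and
\begin{equation}\label{e:factor}
\Xi(i\beta)^*\Xi(i\beta)=W+G(i\beta)^*G(i\beta)\qquad\text{a.e.}
\end{equation}
We also write $\Xi$ for the corresponding causal Fourier multiplier on $L^2(\R;U)$. To a trajectory
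$y=\cE x+Lg$ on $t>0$ attach the function
\[
\eta=1_{t>0}\,(\Xi^*)^{-1}(Wg+L^*y)=\Xi g+\Phi x,\qquad \Phi=1_{t>0}\,(\Xi^*)^{-1}L^*\cE .
\]
Completing the square gives $\cJ(x,g)=(Px,x)+\|\eta\|^2_{L^2}$. The operators $(\Xi^*)^{-1}$ and
$L^*$ are anticausal and translation invariant. So if $y(\tau)\in Y$, the function attached to the
shifted trajectory is $\eta(\tau+\cdot)$. Subtracting the two identities, we get
\begin{equation}\label{e:diss}
\int_0^\tau\big(\|y\|^2+(Wg,g)\big)dt+(Py(\tau),y(\tau))-(Px,x)=\int_0^\tau\|\eta\|^2dt .
\end{equation}

We apply this to two kinds of trajectories. For $x\in\cD(A)$ and $g=0$, the shift property shows
that $\Phi x\in H^1(0,\infty;U)$. Thus $Kx=(\Phi x)(0)$ defines $K\in\cL(\cD(A),U)$. Next, for
$\re\lambda>0$ consider the control $1_{t<1}e^{\lambda t}h$ on the whole line. Its restriction to
$t>0$ gives a trajectory with
\[
g=e^{\lambda t}h,\qquad y=e^{\lambda t}G(\lambda)h,\qquad\eta=e^{\lambda t}\,\Xi(\lambda)h
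\qquad(0<t<1).
\]
Add the two trajectories, take $\lambda=\sigma>0$, and differentiate \eqref{e:diss} at $\tau=0$.
Comparing the terms in $x$ and $h$, we find
\begin{align}
\mathfrak r(x,z)&=(Kx,Kz),\label{e:L1}\\
\Xi(\sigma)^*Kx&=B_\sigma^*Px+G(\sigma)^*(PAx+x),\label{e:L2}\\
\Xi(\sigma)^*\Xi(\sigma)&=W_\sigma+G(\sigma)^*G(\sigma).\label{e:L3}
\end{align}
Since $\Xi(\sigma)^{\pm1}$ are bounded, these identities and \eqref{e:rays} prove (a).

\medskip\noindent\emph{Step 2. (The size of the correction)}
Let $d\varpi_\sigma=\pi^{-1}\sigma(\sigma^2+\beta^2)^{-1}d\beta$. Let $H$ be a bounded holomorphic
$U$-valued function on $\re\lambda>0$ with $H(\sigma)=g$. Poisson's formula and \eqref{e:factor}
give
\[
\|\Xi(\sigma)g\|^2\le\int\|\Xi H\|^2d\varpi_\sigma
=(Wg,g)+\int\big(\|W^{1/2}(H-g)\|^2+\|GH\|^2\big)d\varpi_\sigma,
\]
with equality for $H=\Xi^{-1}\Xi(\sigma)g$. Use this choice, together with the boundedness of $G$,
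and then the choice $H=g$. We obtain
\[
c\int\|G(i\beta)g\|^2d\varpi_\sigma\le\|\Xi(\sigma)g\|^2-(Wg,g)
\le\int\|G(i\beta)g\|^2d\varpi_\sigma .
\]
Now (b) follows from \eqref{e:L3}, \eqref{e:rays} and Theorem~\ref{t:bdry}(b).

\medskip\noindent\emph{Step 3. (The range of $K$ is dense)}
This step ensures that the Riccati equation detects the correction. For $\lambda,\mu$ in the right
half-plane, take $x=(G(\lambda)-G(\mu))h\in\cD(A)$. Take also $g\in H^1(\R;U)$ which vanishes for
$t<0$ and equals $(e^{\lambda t}-e^{\mu t})h$ on $(0,1)$. Then $\Xi g\in H^1(\R;U)$ vanishes at
$t=0$, so $\eta(0)=Kx$. By causality and Step 1, this says
\[
\Xi(\lambda)-\Xi(\mu)=K\big(G(\lambda)-G(\mu)\big).
\]
This formula continues $\Xi$ to the resolvent set of $A$, whose complement is discrete. By analytic
continuation of \eqref{e:factor},
\begin{equation}\label{e:cont}
\Xi(-\bar\lambda)^*\,\Xi(\lambda)=W+G(-\bar\lambda)^*G(\lambda)
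\end{equation}
for all $\lambda$ in the resolvent set with $\re\lambda<0$.

Suppose a unit vector $e$ is orthogonal to the range of $K$. Then $b=\Xi(\lambda)^*e\ne0$ does not
depend on $\lambda$. Apply \eqref{e:cont} to $W^{-1}b$ and take the inner product with
$\Xi(-\bar\lambda)^{-1}e$. Letting $\lambda\to\infty$ along $\arg\lambda=3\pi/4$ and using
\eqref{e:rays}, we get $(W^{-1}b,b)=1$. Now put $h=\Xi(1)^{-1}e$, so that $(b,h)=1$. By
\eqref{e:L3} and the Cauchy--Schwarz inequality,
\[
1=\|\Xi(1)h\|^2\ge(Wh,h)+\|G(1)h\|^2\ge1+\|G(1)h\|^2 .
\]
Thus $Bh=0$, which contradicts the injectivity of $B$.

\medskip\noindent\emph{Step 4. (Conclusion)}
Let $\dim U<\infty$. If $\Gamma$ vanishes on $U$, then $W_\sigma\to W$ by (b), and (a) gives
\eqref{e:classical}. Conversely, assume \eqref{e:classical} along a sequence $\sigma_j$. Passing to
a subsequence, $\Xi(\sigma_j)$ tends to an invertible operator $\Xi_\infty$. By Step 3, $K$ is onto.
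So \eqref{e:L1} and \eqref{e:L2} give $\Xi_\infty W^{-1}\Xi_\infty^*=I$, that is,
$\Xi_\infty^*\Xi_\infty=W$. Hence $W_{\sigma_j}\to W$, and $\Gamma$ vanishes on $U$ by (b). \qed

\subsection{The circular plate: proof of Theorem~\ref{t:riccati}(d)}

Put $\zeta=1+i+\sqrt{1+i}$, so that $\alpha=\re\zeta/2$. We shall prove that
\begin{equation}\label{e:asym}
\|G(i\beta)g\|^2=\Upsilon\big(2|\beta|^{1/2}+\tfrac12\im\zeta\big)+o(1),\qquad|\beta|\to\infty .
\end{equation}
Let $\lambda=ik^2$ and $\|f\|=1$; all errors below are uniform in $f$. Define $\kappa$ by
$\kappa^2=k^2-ik\zeta/2$, with $\kappa=k-i\zeta/4+o(1)$. Let $(r,\gamma)$ be polar coordinates, and
for fixed $m\in\mathbb Z$ put
\[
\Theta_m=k^{1/2}J_m(\kappa r)e^{im\gamma},\qquad\text{so that}\quad(\Delta+\kappa^2)\Theta_m=0 .
\]
In horizontal half-strips, $J_m(z)=(2/\pi z)^{1/2}\big(\cos(z-m\pi/2-\pi/4)+O(|z|^{-1})\big)$, and
this expansion may be differentiated. It gives $r|\Theta_m|^2\le C_m$ and
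\begin{equation}\label{e:bessel}
\|\Theta_m\|^2\to\frac{2\sinh\alpha}\alpha,\qquad
(\Theta_m-k^{-1}\partial_r\Theta_m)\big|_{r=1}
=\Big(\frac2{\sqrt\pi}\sin\big(\kappa-\tfrac{m\pi}2\big)+o(1)\Big)e^{im\gamma}.
\end{equation}

\smallskip\noindent\emph{Step 1. (The fluid load on a bending wave)}
Let $h=\chi_0\Theta_m$ with $\chi_0\in C_c^\infty(\Omega)$. Then $\|h\|_{H^j}\lesssim k^j$ and
$\|(\Delta+k^2)h\|_{H^j}\lesssim k^{j+1}$. With $\omega=k\sqrt{1+i}$, put
\[
b(x_3)=\frac{\omega e^{kx_3}-ke^{\omega x_3}}{\omega-k},\qquad
\phi=k^{-2}\big(b'\,\nabla h,\ -b\,\Delta h\big),\qquad \pi_0=-k\zeta\,h\,e^{kx_3}.
\]
Multiply $b$ and $\pi_0$ by a fixed cutoff in $x_3$, so that $\phi$ and $\pi_0$ are supported in a
thin layer below $\Omega$. The resulting errors are exponentially small.

We have $\dv\phi=0$, $b(0)=1$, $b'(0)=0$ and $\omega^2b-b''=k^2\zeta e^{kx_3}$. It follows that
\[
\|\phi\|\lesssim k^{-1/2},\qquad\|(\lambda-\Delta)\phi+\nabla\pi_0\|\lesssim k^{1/2},
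\]
and that $\phi=(h+O_{L^2}(k^{-1}))\nu$ on $\pO$. On $\Omega$, the third components of $\partial_3u$
and $\partial_3\phi$ vanish. Green's formula for $(u,p)$ and $(\phi,\pi_0)$, with
$\|u\|\lesssim k^{-1}$, therefore gives
\[
\int_\Omega(p+k\zeta v)h=O(k^{-1/2}).
\]
Testing the equation for $\psi_-$ with $h$ gives $\int\psi_-h=O(k^{-2})$, so $v$ may be replaced by
$\psi_+/2i$. Moreover $p$ and $k\psi_+$ are bounded in $L^2(\Omega)$, and $\|(1-\chi_0)\Theta_m\|$
can be made small uniformly in $k$. Hence $\int_\Omega(p-ik\zeta\psi_+/2)\Theta_m\to0$. By
\eqref{e:psi}, this means
\[
\int_\Omega\Theta_m\,(\Delta+\kappa^2)\psi_+=\int_\Omega(f_3-i\Delta f_2)\Theta_m+o(1).
\]

\smallskip\noindent\emph{Step 2. (The frequency response)}
Apply Green's formula on the left, and use \eqref{e:shear}, \eqref{e:fine} and \eqref{e:bessel}. For
a trigonometric polynomial $a=\sum a_me^{im\gamma}$ we obtain
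\[
\int_{\pW}a\,\partial_n\Delta w=\int_\Omega(f_3-i\Delta f_2)\Theta+o(1),\qquad
\Theta=\sum_m\frac{\sqrt\pi\,a_m\Theta_m}{2\sin(\kappa-m\pi/2)} .
\]
The denominators stay away from zero, since
\[
2|\sin(\kappa-m\pi/2)|^2=\cosh\alpha-(-1)^m\cos\big(2k+\tfrac12\im\zeta\big)+o(1).
\]
The supremum of $|\int(f_3-i\Delta f_2)\Theta|$ over $\|f\|=1$ is $\sqrt2\,\|\Theta\|+o(1)$. The
upper bound is clear. For the lower bound, take $\chi_0$ close to $1$ and
$f_3=\chi_0\overline\Theta$, corrected to mean zero by a small multiple of a fixed bump function.
Take $f_2=-ik^{-2}f_3$ and $f_1=\nabla\cN f_3$. Then $-i\Delta f_2=f_3+o(1)$ in $L^2$, and $f_1\to0$
because $f_3\rightharpoonup0$. Normalizing $f$ gives the claim.

The $\Theta_m$ are mutually orthogonal. By \eqref{e:bessel}, $2\|\Theta\|^2$ is therefore the right
side of \eqref{e:asym} with $a$ in place of $\Gamma g$. Finally, approximate $\overline{\Gamma g}$
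by such polynomials in $H^{1/2}(\pW)$. Since $\partial_n\Delta w$ is bounded in $H^{-1/2}(\pW)$,
\eqref{e:edgeonly} and \eqref{e:dual} yield \eqref{e:asym}.

\smallskip\noindent\emph{Step 3. (The weight)}
Here $\Xi$ is a scalar outer function, and its modulus on the imaginary axis is even because $g$ is
real. We may thus normalize it so that $\Xi(\sigma)>0$ for $\sigma>0$. Then
\[
\log\Xi(\sigma)^2=\int\log\big(W+\|G(i\beta)g\|^2\big)\,d\varpi_\sigma .
\]
Insert \eqref{e:asym} and substitute $|\beta|=\sigma t^2$. Up to $o(1)$, we are integrating a
continuous periodic function of $\sigma^{1/2}t$ against a fixed probability density. The integral
tends to the mean of that function, so $\Xi(\sigma)^2\to W_\infty$. By \eqref{e:L2},
$B_\sigma^*Px\to W_\infty^{1/2}Kx$, and \eqref{e:L1} completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{ABL1} P.~Acquistapace, F.~Bucci, I.~Lasiecka, Optimal boundary control and Riccati theory
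for abstract dynamics motivated by hybrid systems of PDEs, \emph{Adv. Differential Equations} 10
(2005), 1389--1436.

\bibitem{ABL2} P.~Acquistapace, F.~Bucci, I.~Lasiecka, A theory of the infinite horizon LQ-problem
for composite systems of PDEs with boundary control, \emph{SIAM J. Math. Anal.} 45 (2013),
1825--1870.

\bibitem{AB} G.~Avalos, F.~Bucci, Exponential decay properties of a mathematical model for a certain
fluid-structure interaction, arXiv:1403.6281 (2014).

\bibitem{AB2} G.~Avalos, F.~Bucci, Rational rates of uniform decay for strong solutions to a
fluid-structure PDE system, \emph{J. Differential Equations} 258 (2015), 4398--4423.

\bibitem{AC} G.~Avalos, T.~J.~Clark, A mixed variational formulation for the wellposedness and
numerical approximation of a PDE model arising in a 3-D fluid-structure interaction,
arXiv:1311.4254 (2013).

\bibitem{BT} M.~Badra, T.~Takahashi, Gevrey regularity for a system coupling the Navier--Stokes
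system with a beam equation, \emph{SIAM J. Math. Anal.} 51 (2019), 4776--4814.

\bibitem{BLT} V.~Barbu, I.~Lasiecka, R.~Triggiani, Extended algebraic Riccati equations in the
abstract hyperbolic case, \emph{Nonlinear Anal.} 40 (2000), 105--129.

\bibitem{Bu} F.~Bucci, Improved boundary regularity for a Stokes--Lam\'e system, arXiv:2009.04905
(2020).

\bibitem{BL} F.~Bucci, I.~Lasiecka, Optimal boundary control with critical penalization for a PDE
model of fluid-solid interactions, \emph{Calc. Var. Partial Differential Equations} 37 (2010),
217--235.

\bibitem{CR} I.~Chueshov, I.~Ryzhkova, A global attractor for a fluid-plate interaction model,
\emph{Commun. Pure Appl. Anal.} 12 (2013), 1635--1656.

\bibitem{FLT} F.~Flandoli, I.~Lasiecka, R.~Triggiani, Algebraic Riccati equations with non-smoothing
observation arising in hyperbolic and Euler--Bernoulli boundary control problems, \emph{Ann. Mat.
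Pura Appl.} 153 (1988), 307--382.

\bibitem{JP} B.~Jacob, J.~R.~Partington, The Weiss conjecture on admissibility of observation
operators for contraction semigroups, \emph{Integral Equations Operator Theory} 40 (2001), 231--243.

\bibitem{LT} I.~Lasiecka, A.~Tuffaha, Riccati theory and singular estimates for a Bolza control
problem arising in linearized fluid-structure interaction, \emph{Systems Control Lett.} 58 (2009),
499--509.

\bibitem{LM} J.-L.~Lions, E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and
Applications}, Vol.~I, Springer, 1972.

\bibitem{Op} M.~R.~Opmeer, The algebraic Riccati equation for infinite-dimensional systems,
\emph{Proceedings of MTNS}, 2014.

\bibitem{Pa} A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential
Equations}, Springer, 1983.

\bibitem{Ray1} J.-P.~Raymond, Stokes and Navier--Stokes equations with nonhomogeneous boundary
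conditions, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 24 (2007), 921--951.

\bibitem{Ray2} J.-P.~Raymond, Feedback stabilization of a fluid-structure model, \emph{SIAM J.
Control Optim.} 48 (2010), 5398--5443.

\bibitem{RR} M.~Rosenblum, J.~Rovnyak, \emph{Hardy Classes and Operator Theory}, Oxford University
Press, 1985.

\bibitem{St} O.~J.~Staffans, Quadratic optimal control of stable well-posed linear systems,
\emph{Trans. Amer. Math. Soc.} 349 (1997), 3679--3715.

\bibitem{Te} R.~Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, AMS Chelsea,
2001.

\bibitem{WZ} G.~Weiss, H.~Zwart, An example in linear quadratic optimal control, \emph{Systems
Control Lett.} 33 (1998), 339--349.

\bibitem{WW} M.~Weiss, G.~Weiss, Optimal control of stable weakly regular linear systems,
\emph{Math. Control Signals Systems} 10 (1997), 287--330.

\end{thebibliography}

\end{document}
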